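# Influence Maximization with Individual Priorities in Undirected Networks: Keeping the 1 − 1/e Ratio at an Optimal Cubic Loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** Influence Maximization with Priority asks for $k$ seeds that maximize the influence spread while serving a given set of users. The known algorithms pay for the priority users first, so their guarantee on the spread vanishes when these users consume the budget. We study the version in which *every* priority user $u$ must be reached with probability at least $q_u$, under the Independent Cascade model on undirected networks. We show that the spread need not be sacrificed. On a feasible instance with a common threshold $q$, our randomized algorithm returns at most $k$ seeds that achieve a $(1-1/e-\epsilon)$ fraction of the constrained optimum and reach each priority user with probability at least $(\epsilon q/8)^3$. Arbitrary thresholds are handled with $(1+\epsilon)k$ seeds. These bounds do not depend on the budget, the network size or the number of priority users. The running time is polynomial in the input size, $1/\epsilon$ and $1/\min_u q_u$. The exponent 3 is optimal: unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no algorithm with this running time combines a spread ratio of $0.6$ with probability $q^{3-\zeta}$, for any fixed $\zeta>0$.

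**Keywords:** social networks; influence maximization with priority; individual guarantees; percolation; approximation algorithm

## 1. Introduction

The Influence Maximization (IM) problem [1] selects $k$ seeds that maximize the expected number $\sigma(S)$ of influenced users. It pays no attention to who these users are. Pham et al. [2] therefore introduced Influence Maximization with Priority (IMP), which also requires an expected influence of at least $T$ on a priority set $U$. Their algorithms first satisfy this constraint and then run the greedy algorithm with the remaining budget $t$. The resulting ratio $1-(1-1/k)^t$ can be as small as $1/k$. They left the case of many priority sets and thresholds for future work.

We consider the finest form of that question, in which each priority user has a separate constraint. Their number may be far larger than $k$.

A small example shows the difficulty. Suppose each of $k$ priority users is joined, with a small probability $q$, to a private hub with many followers. The network also contains $k$ larger hubs that are unrelated to the priority users. IM takes the larger hubs and reaches no priority user. Seeding the priority users exhausts the budget and achieves only about a $q$ fraction of the spread of their hubs. A good solution must make the *same* seeds serve both goals.

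In directed networks, even giving every priority user a positive probability contains Set Cover. We show that undirected networks behave differently. Our contributions are as follows; all of them concern the Independent Cascade model on undirected networks.

- **A structure theorem** (Theorem 1). We compute disjoint sets of nodes, called *balls*. Any set that meets all the balls reaches each priority user $u$ with probability at least $(\epsilon q_u/8)^3$. Conversely, any set $O$ that meets the thresholds misses at most $\epsilon|O|$ balls. Thus, up to these losses, arbitrarily many probabilistic constraints can be replaced by one matroid constraint.
- **An approximation algorithm** (Theorem 3). On feasible instances it keeps a $(1-1/e-\epsilon)$ fraction of the constrained optimum together with the bound above. It uses at most $k$ seeds if the thresholds are equal, and at most $(1+\epsilon)k$ otherwise. For a common threshold $q$ close to 1, a variant gives every priority user probability $1-10(1-q)^{\epsilon/3}$.
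- **A matching lower bound** (Theorem 4). Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the exponent 3 cannot be lowered, even with equal thresholds, $1.005k$ seeds and a spread ratio of $0.6$. The hard instances have polynomially small $q$.

**Related work.** Fish et al. [3] proposed maximizing the smallest activation probability. They proved hardness results and studied heuristics, and Windham et al. [4] note that only heuristics are known for that problem.

General methods for $m$ submodular objectives do not apply in our regime. They either multiply the budget by a logarithmic factor [5] or need $k$ to be much larger than $m$ [6,7,8]. For example, the ratio $1-1/e-\epsilon$ in [8] requires $k=\Omega(m\log m/\epsilon^3)$. Becker et al. [9] avoid this barrier by randomizing the seed set, which protects users only on average over the lottery. Khanna and Lucier [10] showed that unconstrained IM has a ratio above $1-1/e$ on undirected networks, so we do not claim that our spread ratio is optimal.

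Our construction follows a pattern from metric clustering: choose well-separated clients [11], process them in order of priority [12], and impose a matroid constraint on balls around them [13]. The exponent 3 corresponds to the factor 3 for the $k$-supplier problem [11]. Ceccarello et al. [14] used the metric $-\log\Pr[u\text{ is connected to }v]$ to cluster uncertain graphs, measuring each node's connection to a *single* center. In our problem a user may be served by many seeds, each with negligible probability, and that metric does not detect this. Lemma 5 is the step that handles such users.

Our main tool is the correlation inequality of van den Berg, Häggström and Kahn [15]. We also use a lemma of Kozma and Nitzan [16], and Lemma 4 is an elementary inequality of the gluing type that they studied. Their general conjecture has since been proved (see [17]), but we do not need it.

**Organization.** Section 2 defines the model and the problem. Section 3 constructs the balls. Section 4 gives the sampling algorithm and its analysis. Section 5 proves the lower bounds, and Section 6 concludes.

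## 2. Model and Problem Definition

### 2.1. Graph Notation and Independent Cascade Model

Let $G=(V,E)$ be an undirected graph with $n$ nodes. Each edge $e$ has an influence probability $p_e\in(0,1)$, the same in both directions. The Independent Cascade (IC) model is then equivalent to the following live-edge model [1]. Keep each edge $e$ independently with probability $p_e$. A node is influenced exactly when its component in this *sample graph* contains a seed.

Let $C(v)$ be the component of $v$. We write $v\leftrightarrow X$ if $C(v)\cap X\ne\emptyset$, and $v\nleftrightarrow X$ otherwise. We abbreviate $X\setminus\{a\}$ to $X-a$. For $W\subseteq V$, put

$$\sigma_W(S)=\sum_{v\in W}\Pr[v\leftrightarrow S],\qquad \sigma(S)=\sigma_V(S).$$

We use two known results.

**Lemma 1** ([15], Theorem 1.1). *Let $s\in V$ and $X,Y\subseteq V-s$. Let $\mathcal A,\mathcal B$ be increasing events determined by $C(s)$. Then*

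$$\Pr[\mathcal A,\ s\nleftrightarrow X]\,\Pr[\mathcal B,\ s\nleftrightarrow Y]\le \Pr[\mathcal A,\ \mathcal B,\ s\nleftrightarrow X\cap Y]\,\Pr[s\nleftrightarrow X\cup Y].\tag{1}$$

We call $s$ the *root* of (1). Taking $X=Y$ shows that, given $s\nleftrightarrow X$, any two increasing events of $C(s)$ are positively correlated. The same then holds for two decreasing events. Taking $\mathcal B$ to be the sure event gives

$$\Pr[\mathcal A\mid s\nleftrightarrow X]\le\Pr[\mathcal A\mid s\nleftrightarrow Y]\qquad\text{for }Y\subseteq X.\tag{2}$$

**Lemma 2** ([16], Lemma 2, applied to singletons). *For all $W\subseteq V$ and $v\in V$,*

$$\sum_{a\in W}\Pr[a\leftrightarrow v\mid a\nleftrightarrow W-a]\le 1.\tag{3}$$

### 2.2. Problem Definition

**Definition 1** (Influence Maximization with Individual Priorities, IMIP). *The input is an undirected network $G$ under the IC model, a budget $1\le k\le n$, a priority set $U\subseteq V$, and thresholds $q_u\in(0,1]$ for $u\in U$. A set $O\subseteq V$ is **admissible** if $\Pr[u\leftrightarrow O]\ge q_u$ for all $u\in U$. The goal is to maximize $\sigma(O)$ over admissible sets with $|O|\le k$.*

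The instance is *feasible* if such a set exists, and $\mathsf{OPT}$ then denotes the maximum. Note that $\mathsf{OPT}\ge1$. IMIP is the extension of IMP to many priority sets, each of which is a single user. Larger sets are treated in Corollary 1. We write $q_{\min}$ and $q_{\max}$ for the smallest and largest thresholds.

## 3. Anchor–Ball Algorithm

This section reduces the priority constraints to a combinatorial condition. We assume here that probabilities can be estimated to the stated additive accuracy. Section 4 supplies the estimates.

Fix $\epsilon\in(0,1/4]$. Let $\bar q_u$ be the largest number of the form $2^{-j}q_{\max}$, with $j\ge0$ an integer, that does not exceed $q_u$. We call $j$ the *level* of $u$ and put

$$\gamma_u=\epsilon\bar q_u/3.$$

Smaller levels have higher priority. If all thresholds are equal, there is one level and $\bar q_u=q_u$.

The algorithm selects a set $A\subseteq U$ of *anchors*. For $a\in A$, let $H_a$ be the set of other anchors whose level is at most that of $a$. Define

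$$\beta(a,v)=\Pr[a\leftrightarrow v,\ a\nleftrightarrow H_a].$$

```
Algorithm 1: Anchor–Ball (AB) algorithm
   Input:  G, U, thresholds (q_u), ε
   Output: anchors A and balls (B_a), a ∈ A
1. A ← ∅
2. for each nonempty level L ⊆ U, in increasing order, with common value γ do
3.     A ← Stabilize(A, L, γ², γ²/2)
4. for each a ∈ A do                        /* estimates within γ_a/16 */
5.     B_a ← {v ∈ V : the estimate of β(a,v) is at least 17γ_a/16}
6. return A, (B_a)

   Stabilize(A, L, ξ, τ)                    /* estimates within τ/8 */
7. while one of the following moves is available, make it:
8.     add u ∈ L \ A if the estimate of Pr[u ↔ A] is below ξ − 7τ/8
9.     delete a ∈ A ∩ L if the estimate of Pr[a ↔ A − a] is at least ξ − τ/8
10. return A
```

The first phase (lines 1–3) chooses anchors that are rarely connected to anchors of equal or higher priority, but that together reach every priority user. The second phase (lines 4–5) collects the nodes that can stand in for each anchor.

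**Theorem 1.** *The balls returned by Algorithm 1 are pairwise disjoint, and $a\in B_a$ for every anchor $a$. Moreover:*

1. *Every set $S$ that meets all the balls satisfies $\Pr[u\leftrightarrow S]\ge(\epsilon q_u/8)^3$ for all $u\in U$.*
2. *Every admissible set $O$ misses at most $\epsilon|O|$ balls.*
3. *If all thresholds are equal, an admissible set $O$ that meets $h$ balls misses at most $\epsilon(|O|-h)$ balls.*

Part 3 is what will allow us to keep the budget exactly. It charges the missed balls only to those nodes of $O$ that are not needed to meet the other balls. We prove three lemmas first.

**Lemma 3.** *Let $0<\tau\le\xi<1$, and suppose that initially $A\cap L=\emptyset$. Then Stabilize stops after at most $4|L|/\tau$ moves. At that point $\Pr[u\leftrightarrow A]\ge\xi-\tau$ for all $u\in L$, and $\Pr[a\leftrightarrow A-a]<\xi$ for all $a\in A\cap L$.*

**Proof.** Let $\kappa(A)$ be the expected number of components that meet $A$. Since the graph is undirected,

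$$\kappa(A\cup\{u\})-\kappa(A)=1-\Pr[u\leftrightarrow A].$$

Consider the potential $\Phi(A)=\kappa(A)-(1-\xi+\tau/2)\,|A\cap L|$. An added node has true connection probability below $\xi-3\tau/4$. A deleted node has true connection probability at least $\xi-\tau/4$. Each move therefore increases $\Phi$ by at least $\tau/4$. As $\Phi$ never exceeds its initial value by more than $|L|$, the bound on the number of moves follows. The two inequalities follow from the stopping rule. □

Let $A^{(u)}$ be the set of anchors whose level is at most that of $u$. Later levels never change earlier ones. Hence Lemma 3 and line 5 give

$$\Pr[u\leftrightarrow A^{(u)}]\ge\gamma_u^2/2\quad(u\in U),\qquad \Pr[a\leftrightarrow H_a]<\gamma_a^2\quad(a\in A),\tag{4}$$

$$\beta(a,v)\ge\gamma_a\quad(v\in B_a),\qquad \beta(a,v)<9\gamma_a/8\quad(v\notin B_a).\tag{5}$$

The next lemma shows that all anchors can be replaced at once, at the cost of a single factor.

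**Lemma 4.** *Let $u\in U$ and $\lambda\ge0$. Suppose that for every $a\in A^{(u)}$ the set $S$ contains a node $v_a$ with $\Pr[a\leftrightarrow v_a\mid a\nleftrightarrow H_a]\ge\lambda$. Then $\Pr[u\leftrightarrow S]\ge\lambda\Pr[u\leftrightarrow A^{(u)}]$.*

**Proof.** Order the anchors by level, breaking ties arbitrarily. Let $X_a\subseteq H_a$ be the set of anchors that precede $a$. The events

$$F_a=\{a\leftrightarrow u,\ a\nleftrightarrow X_a\},\qquad a\in A^{(u)},$$

partition the event $\{u\leftrightarrow A^{(u)}\}$. Apply (1) with root $a$, $X=X_a$ and $Y=H_a$. This gives

$$\Pr[F_a]\,\beta(a,v_a)\le\Pr[F_a,\ a\leftrightarrow v_a]\,\Pr[a\nleftrightarrow H_a].$$

Hence $\Pr[F_a,\ u\leftrightarrow S]\ge\lambda\Pr[F_a]$. Summing over $a$ completes the proof. □

Now consider an anchor whose ball is missed by an admissible set. It must be served by many nodes, each with small probability. The following lemma shows that these nodes cannot be shared by too many such anchors, because sharing would connect the anchors to one another.

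**Lemma 5.** *Let $M\subseteq A$ and $Z\subseteq V$. Suppose that every $a\in M$ satisfies $B_a\cap Z=\emptyset$ and*

$$\Pr[a\leftrightarrow Z,\ a\nleftrightarrow H_a]\ge\bar q_a-2\gamma_a.$$

*Then $|M|\le\epsilon|Z|$.*

**Proof.** Order $Z$ arbitrarily, and let $Z_{<o}$ be the set of nodes that precede $o$. For $a\in M$ and $o\in Z$, define

$$b_{ao}=\Pr[o\leftrightarrow a,\ o\nleftrightarrow H_a\cup Z_{<o}],\qquad t_{ao}=\sum_{a'\in M\cap H_a}b_{a'o}.$$

Decomposing according to the first node of $Z$ in $C(a)$, and using (5), we obtain

$$\sum_{o\in Z}b_{ao}\ge\Big(\frac3\epsilon-2\Big)\gamma_a,\qquad b_{ao}\le\beta(a,o)<\frac98\gamma_a.\tag{6}$$

Fix $a\in M$. For $a'\in M\cap H_a$ and $o\in Z$, let

$$E_{a'o}=\{o\leftrightarrow a,\ o\leftrightarrow a',\ o\nleftrightarrow(H_a\cap H_{a'})\cup Z_{<o}\}.$$

We have $b_{ao}b_{a'o}\le\Pr[E_{a'o}]$. Indeed, if $o\in H_a\cup H_{a'}$ the left side is zero, and otherwise this follows from (1) with root $o$.

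The events $E_{a'o}$ are pairwise disjoint. First, each of them determines $o$ as the first node of $Z$ in $C(a)$. Second, let $a'\ne a''$, where the level of $a''$ is at most that of $a'$. Then $a''\in H_a\cap H_{a'}$, so $E_{a'o}$ excludes $a''$ from $C(a)$, whereas $E_{a''o}$ includes it.

Each of these events implies $a\leftrightarrow H_a$. By (4),

$$\sum_{o\in Z}b_{ao}t_{ao}<\gamma_a^2.\tag{7}$$

Call a pair $(a,o)$ *light* if $t_{ao}\le\gamma_a$. By (7), the pairs that are not light contribute less than $\gamma_a$ to the sum in (6). Since $\epsilon\le1/4$, every $a\in M$ satisfies

$$\sum_{o:\,(a,o)\text{ light}}\frac{b_{ao}}{\gamma_a}\ge\frac3\epsilon-3\ge\frac{9}{4\epsilon}.\tag{8}$$

Next fix a node $o$ that belongs to some light pair. Among the anchors that form a light pair with $o$, let $a^*$ have the largest level. Every other such anchor $a$ lies in $H_{a^*}$ and has $\gamma_a\ge\gamma_{a^*}$. Therefore

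$$\sum_{a:\,(a,o)\text{ light}}\frac{b_{ao}}{\gamma_a}\le\frac{t_{a^*o}+b_{a^*o}}{\gamma_{a^*}}\le\frac{17}{8}.\tag{9}$$

Summing (8) over $M$ and (9) over $Z$ gives $\frac{9}{4\epsilon}|M|\le\frac{17}{8}|Z|$, which proves the lemma. □

**Proof of Theorem 1.** By (4), $\beta(a,a)>1-\gamma_a^2\ge9\gamma_a/8$, so $a\in B_a$ by (5).

Suppose that $v\in B_a\cap B_{a'}$ for distinct anchors, named so that $a'\in H_a$. By (1) with root $v$ and $X=Y=\emptyset$,

$$\Pr[a\leftrightarrow a']\ge\Pr[v\leftrightarrow a]\Pr[v\leftrightarrow a']\ge\gamma_a\gamma_{a'}\ge\gamma_a^2.$$

This contradicts (4), so the balls are disjoint.

*Part 1.* For $a\in A^{(u)}$ and $v\in B_a$, we have $\Pr[a\leftrightarrow v\mid a\nleftrightarrow H_a]\ge\beta(a,v)\ge\gamma_u$. Lemma 4 and (4) give

$$\Pr[u\leftrightarrow S]\ge\gamma_u^3/2\ge(\epsilon q_u)^3/432\ge(\epsilon q_u/8)^3.$$

*Part 2.* Let $M$ be the set of anchors whose balls $O$ misses. For $a\in M$, admissibility and (4) give $\Pr[a\leftrightarrow O,\ a\nleftrightarrow H_a]\ge\bar q_a-\gamma_a^2$. Apply Lemma 5 with $Z=O$.

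*Part 3.* Now $H_a=A-a$ for every anchor, and $q$ and $\gamma$ have common values. For each $a\in A\setminus M$, choose $o_a\in O\cap B_a$. Let $O_1$ be the set of these $h$ distinct nodes, and let $O_2=O\setminus O_1$.

Fix $s\in M$ and put $W=A-s$. Note that $s\notin O$. We claim that, for every $a\in A\setminus M$,

$$\Pr[s\leftrightarrow o_a,\ s\nleftrightarrow W]\;\beta(a,o_a)\le\Pr[C(s)\cap W=\{a\}].$$

If $o_a\in W$, the left side is zero. Otherwise, apply (1) with root $o_a$, the events $\{o_a\leftrightarrow s\}$ and $\{o_a\leftrightarrow a\}$, and the sets $X=W$ and $Y=A-a$. Here $X\cap Y=W-a$, and the claim follows.

The events on the right side are disjoint for different $a$. Summing and using (4) and (5), we get

$$\Pr[s\leftrightarrow O_1,\ s\nleftrightarrow W]\le\Pr[s\leftrightarrow W]/\gamma<\gamma.$$

Thus $\Pr[s\leftrightarrow O_2,\ s\nleftrightarrow W]\ge q-\gamma^2-\gamma\ge q-2\gamma$. Lemma 5 with $Z=O_2$ gives $|M|\le\epsilon(|O|-h)$. □

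The bound in Part 1 does not approach 1 as the thresholds do. For equal thresholds, a different choice of parameters achieves this.

Let the common threshold be $q=1-\mu<1$. Put $\eta=2\mu^{\epsilon/3}$ and assume $\eta\le1/5$. The *high-threshold variant* of Algorithm 1 sets $A=\text{Stabilize}(\emptyset,U,1-3\eta,\eta)$. It then estimates

$$c(a,v)=\Pr[a\leftrightarrow v\mid a\nleftrightarrow A-a]$$

to within $\eta/4$, and puts $v$ in $B_a$ if the estimate is at least $1-3\eta/4$.

**Theorem 2.** *Suppose all thresholds equal $q<1$ and $10(1-q)^{\epsilon/3}\le1$. Then the high-threshold variant satisfies Theorem 1 with the bound in Part 1 replaced by $1-10(1-q)^{\epsilon/3}$.*

**Proof.** We have $c(a,v)\ge1-\eta$ for $v\in B_a$, and $c(a,v)<1-\eta/2$ for $v\notin B_a$. Hence $a\in B_a$, and the balls are disjoint by (3). By Lemmas 3 and 4, a set that meets all the balls reaches every priority user with probability at least $(1-\eta)(1-4\eta)\ge1-5\eta$. This is the claimed bound.

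It remains to prove Part 3, which implies Part 2. Define $M,O_1,O_2,s,W$ as in the previous proof. Let $o=o_a$ for some $a\in A\setminus M$, and suppose $o\notin W$. Apply (1) with root $o$, $X=W$ and $Y=W-a$, and divide by $\Pr[a\nleftrightarrow W-a]$. We obtain

$$\Pr[s\leftrightarrow o,\ s\nleftrightarrow W]\,\Pr[a\leftrightarrow o\mid a\nleftrightarrow W-a]\le\Pr[a\leftrightarrow s\mid a\nleftrightarrow W-a]\,\Pr[o\nleftrightarrow W].$$

By (2), the second factor on the left is at least $1-\eta$, and $\Pr[o\nleftrightarrow W]\le\Pr[o\nleftrightarrow a]\le\eta$. Nodes $o_a\in W$ contribute nothing to the event $\{s\leftrightarrow O_1,\ s\nleftrightarrow W\}$. Summing over $a$ and using (3) gives

$$\Pr[s\leftrightarrow O_1,\ s\nleftrightarrow W]\le\frac{\eta}{1-\eta}\le\frac54\eta.$$

Lemma 3 gives $\Pr[s\nleftrightarrow W]>3\eta$, so $\Pr[s\nleftrightarrow O_1\cup W]>\eta$. Decreasing events of $C(s)$ are positively correlated given $s\nleftrightarrow W$. Therefore

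$$\mu\ge\Pr[s\nleftrightarrow O\cup W]>\eta\prod_{o\in O_2}\big(1-c(s,o)\big).$$

Put $\rho=\eta/2\le1/10$ and $n_s=\sum_{o\in O_2}c(s,o)$. For $0\le c\le1-\rho$, concavity of $\ln(1-c)$ gives $1-c\ge\rho^{c/(1-\rho)}\ge\rho^{10c/9}$. Hence

$$\rho^{3/\epsilon}=\mu>\rho^{1+10n_s/9},$$

which implies $n_s\ge1/\epsilon$. On the other hand, $\sum_{s\in M}n_s\le|O_2|$ by (3). Thus $|M|\le\epsilon|O_2|$. □

## 4. Sampling Algorithm with Provable Guarantees

The balls do not depend on the objective. We now maximize the spread over the sets that meet them.

### 4.1. Estimator of Influence Functions

In an undirected network, the reverse reachable set [18] of $v$ is its component $C(v)$. Every event used in Section 3 can therefore be read from the components of a sample graph.

Algorithm 1 requests polynomially many estimates, and we draw fresh samples for each one. By Hoeffding's inequality, $O(\alpha^{-2}\log(1/\delta'))$ samples give additive error at most $\alpha$ with probability at least $1-\delta'$. For the high-threshold variant, we estimate the numerator and denominator of $c(a,v)$ to within $\eta^2/4$. This suffices because the denominator exceeds $3\eta$. We stop Stabilize if it exceeds the bound of Lemma 3. By a union bound, the conclusions of Section 3 hold with probability at least $1-\delta/3$, in polynomial time.

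For the objective, draw $N$ further sample graphs, and let $C_i(v)$ be the component of $v$ in the $i$-th one. For $x\in[0,1]^V$, write $x(X)=\sum_{v\in X}x_v$ and define

$$L_W(x)=\frac1N\sum_{i=1}^N\sum_{v\in W}\min\{1,\ x(C_i(v))\},\qquad \hat\sigma_W(S)=L_W(\mathbf 1_S).$$

Given $\alpha_0>0$, take $N=O\big(n^2(n+\log(1/\delta))/\alpha_0^2\big)$. With probability at least $1-\delta/3$, all the probabilities $\Pr[v\leftrightarrow S]$ are then estimated to within $\alpha_0/n$. In that case

$$|\hat\sigma_W(S)-\sigma_W(S)|\le\alpha_0\qquad\text{for all }W,S\subseteq V.\tag{10}$$

### 4.2. Algorithm Description and Theoretical Analysis

**Algorithm description.** For an integer budget $K$, let

$$\mathcal P_K=\{x\in[0,1]^V:\ x(V)\le K,\ \ x(B_a)\ge1\text{ for all }a\in A\}.$$

Maximizing $L_V$ over $\mathcal P_K$ is a linear program of polynomial size.

```
Algorithm 2: Anchor–Ball Sampling (ABS) algorithm
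   Input:  an IMIP instance, ε, δ, and a budget K (see Theorem 3)
   Output: seed set S
1. compute the balls by Algorithm 1 or its high-threshold variant
2. draw N sample graphs, with α₀ = ε/10
3. x ← a maximizer of L_V over P_K
4. run Round(x) independently ⌈(10/ε) ln(3/δ)⌉ times
5. return the resulting set with the largest estimated spread
```

Round is randomized pipage rounding [19,20]. It repeatedly takes two fractional coordinates and shifts mass between them at random until one of them is integral, preserving their sum and both expectations. It uses pairs inside a common ball as long as such pairs exist, and arbitrary pairs afterwards. If one fractional coordinate remains, it is rounded up.

**Theoretical analysis.** The first lemma is standard, and we include its proof for completeness.

**Lemma 6.** *For $x\in\mathcal P_K$, Round returns a set $S$ of size at most $K$ that meets every ball. Moreover, $\mathbb E[\hat\sigma_W(S)]\ge(1-1/e)L_W(x)$ for all $W\subseteq V$.*

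**Proof.** The balls are disjoint, so the first stage preserves the mass of each ball. After that stage, a ball has mass at least 1 and at most one fractional coordinate. It therefore contains a coordinate equal to 1, which never changes again. The total mass is preserved until the last step, and $K$ is an integer, so $|S|\le K$.

For any set $C$, the product $\prod_{v\in C}(1-x_v)$ is concave along each shift, so its expectation never increases. Hence

$$\Pr[S\cap C\neq\emptyset]\ge1-e^{-x(C)}\ge(1-1/e)\min\{1,x(C)\}.$$

Sum this over the sampled components. □

**Lemma 7.** *Let $O$ meet $h$ balls and miss $m$ balls. Then $\mathcal P_{|O|+m}$ contains a point $x\ge\mathbf 1_O$. If $m\le\epsilon(|O|-h)$, then $\mathcal P_{|O|}$ contains a point $x\ge(1-\epsilon)\mathbf 1_O$.*

**Proof.** Let $M$ be the set of anchors of the missed balls. For the first claim, take $x=\mathbf 1_{O\cup M}$.

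For the second claim, we may assume $m>0$. Let $O_1\subseteq O$ contain one node from each ball that $O$ meets. Set $x=1$ on $O_1\cup M$, set $x=1-m/(|O|-h)$ on $O\setminus O_1$, and set $x=0$ elsewhere. Then $x(V)=|O|$, and the other conditions are immediate. □

**Theorem 3.** *Let $\epsilon\in(0,1/4]$ and $\delta\in(0,1)$. Consider a feasible IMIP instance on an undirected network. In each case below, with probability at least $1-\delta$, ABS returns a set $S$ with $|S|\le K$,*

$$\sigma(S)\ge(1-1/e-\epsilon)\,\mathsf{OPT},$$

*and the stated bound for every $u\in U$.*

| Case | Assumption | $K$ | Lower bound on $\Pr[u\leftrightarrow S]$ |
|---|---|---|---|
| (a) | all thresholds equal $q$ | $k$ | $(\epsilon q/8)^3$ |
| (b) | arbitrary thresholds | $\lfloor(1+\epsilon)k\rfloor$ | $(\epsilon q_u/8)^3$ |
| (c) | arbitrary thresholds; some admissible set has size at most $(1-s)k$, for a given $s\in(0,1)$ | $k$ | $(\epsilon s q_u/16)^3$ |
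| (d) | all thresholds equal $q<1$, and $10(1-q)^{\epsilon/3}\le1$ | $k$ | $1-10(1-q)^{\epsilon/3}$ |

*In case (c), Algorithm 1 is run with $\epsilon s/2$ in place of $\epsilon$. In case (d), its high-threshold variant is used. The running time is polynomial in the input size, $1/\epsilon$, $1/q_{\min}$ and $\log(1/\delta)$. It is also polynomial in $1/s$ in case (c), and in $1/(1-q)$ in case (d).*

**Proof.** Assume that all estimates in Algorithm 1 are accurate and that (10) holds. Let $O$ be an optimal solution, padded so that $|O|=k$. We first show that

$$\mathcal P_K\text{ contains a point }\bar x\ge(1-\epsilon)\mathbf 1_O.\tag{11}$$

In cases (a), (b) and (d), this follows from Lemma 7 and Theorems 1 and 2.

In case (c), put $\epsilon'=\epsilon s/2$. Apply Part 2 of Theorem 1 to the smaller admissible set. Since the balls are disjoint, this gives

$$|A|\le(1+\epsilon')(1-s)k\le(1-s/2)k.$$

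So $O$ meets $h\le(1-s/2)k$ balls. It misses at most $\epsilon'k\le\epsilon(k-h)$ balls, and Lemma 7 again gives (11).

Let $\Lambda$ be the value of the linear program. By (10), (11) and $\mathsf{OPT}\ge1$,

$$\Lambda\ge(1-\epsilon)\hat\sigma_V(O)\ge(1-1.1\epsilon)\,\mathsf{OPT}.$$

Every rounded set is a point of $\mathcal P_K$, so its estimated spread is at most $\Lambda$. By Lemma 6, the expectation of that estimate is at least $(1-1/e)\Lambda$. One rounding therefore reaches $(1-1/e-\epsilon/10)\Lambda$ with probability at least $\epsilon/10$. Some repetition reaches it with probability at least $1-\delta/3$. In that case, (10) gives

$$\sigma(S)\ge(1-1/e-0.1\epsilon)(1-1.1\epsilon)\,\mathsf{OPT}-0.1\epsilon\ge(1-1/e-\epsilon)\,\mathsf{OPT}.$$

The returned set meets all the balls, so the individual bounds follow from Theorems 1 and 2. □

The same polytope accommodates any number of set constraints of the kind used in [2], in the expected sense of [9].

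**Corollary 1.** *Add constraints $\sigma_{W_j}(O)\ge T_j>0$, for $j=1,\dots,r$, to Definition 1. Suppose the instance remains feasible, and let $\mathsf{OPT}$ be its new optimum. In each case of Theorem 3, with probability at least $1-\delta$, we can construct a distribution over seed sets such that:*

- *every outcome satisfies the size bound and the individual bounds of Theorem 3;*
- *$\mathbb E[\sigma(S)]\ge(1-1/e-\epsilon)\mathsf{OPT}$, and $\mathbb E[\sigma_{W_j}(S)]\ge(1-1/e-\epsilon)T_j$ for all $j$.*

*Constructing and sampling the distribution take time as in Theorem 3, with an additional polynomial dependence on $1/\min_jT_j$.*

**Proof.** Take $\alpha_0=(\epsilon/10)\min\{1,T_1,\dots,T_r\}$. Add the constraints $L_{W_j}(x)\ge(1-1.1\epsilon)T_j$ to the linear program. The point $\bar x$ in (11) satisfies them and has objective value at least $(1-1.1\epsilon)\mathsf{OPT}$. Round the optimal point once, and apply Lemma 6 and (10). □

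In particular, take the sets $W_j$ to be the single priority users. Each user then has probability at least $(1-1/e-\epsilon)q_u$ on average over the lottery, and retains the individual bound of Theorem 3 in every outcome.

The sets of size $K$ that meet all the balls are the bases of a transversal matroid, presented by the balls and $K-|A|$ copies of $V$. Algorithms for general monotone submodular objectives over a matroid [21] can therefore be used in place of lines 2–5.

## 5. Hardness Results

The restriction to undirected networks is necessary, by the usual reduction from Set Cover (compare [3,5]). Direct an arc of probability $1/2$ from each set to each of its elements, and give every element the threshold $1/2$. Every cover is then admissible. Conversely, a seed set that gives each element a positive probability yields a cover that is no larger. Any positive guarantee thus requires a logarithmic increase in the budget, unless $\mathsf P=\mathsf{NP}$ [22].

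We now show that the cubic loss on undirected networks is also necessary. We use the following gap problem, for $\theta\in\{1/\sqrt2,\,1/2\}$ and a fixed $\nu>0$. Given a graph $H$ on $h$ vertices, distinguish between two cases:

- $H$ has a vertex cover of size at most $(\theta+\nu)h$;
- every vertex cover of $H$ has size at least $(1-\nu)h$.

For every sufficiently small $\nu>0$, this is NP-hard when $\theta=1/\sqrt2$, by the 2-to-2 Games Theorem [23]. It is NP-hard when $\theta=1/2$ under the Unique Games Conjecture [24].

**Theorem 4.** *Fix $\zeta\in(0,1)$ and assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$. No randomized algorithm that runs in time polynomial in the input size and $1/q$ has the following guarantee. On every feasible undirected IMIP instance with a common threshold $q$, it returns with probability at least $2/3$ a set $S$ such that*

$$|S|\le(1+\lambda)k,\qquad\sigma(S)\ge\alpha\,\mathsf{OPT},\qquad\Pr[u\leftrightarrow S]\ge q^{3-\zeta}\quad\text{for all }u\in U,$$

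*where $\alpha=0.6$ and $\lambda=0.005$. Under the Unique Games Conjecture, the same holds for all constants $\alpha,\lambda$ with $0\le2\lambda<\alpha\le1$.*

**Proof.** In both settings $(2+2\lambda-\alpha)\theta<1$. Choose $\nu>0$ so small that

$$(2+2\lambda-\alpha)(\theta+\nu)<1-2\nu.$$

Given $H$, put $q=h^{-\lceil3+2/\zeta\rceil}$, $R=h^3$ and $k=\lfloor(\theta+\nu)h\rfloor$. Construct a network as follows.

- For each vertex $v$ of $H$, create a star with center $v$ and $R$ leaves. Its edges have probability $1/2$.
- For each edge $e=vw$ of $H$, create a priority node $u_e$. Join it to $v$ and to $w$ with probability $q$.

The size of the network and $1/q$ are both polynomial in $h$.

Suppose $H$ has a vertex cover of size at most $k$. Padded to $k$ centers, it is admissible and gives $\mathsf{OPT}\ge kR/2$. Let $S$ satisfy the three guarantees. Let $X$ be the set of vertices whose stars contain a seed, and let $Y$ be the set of edges $e$ with $u_e\in S$. Let $Q$ consist of $X$ and all endpoints of the edges in $Y$.

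We claim that $Q$ is a vertex cover. Suppose that it misses an edge $e$. Then every path from $u_e$ to a seed starts with three edges of probability $q$. There are at most $2h$ such initial segments, so

$$\Pr[u_e\leftrightarrow S]\le2hq^3<q^{3-\zeta}$$

for large $h$. This contradicts the third guarantee.

Next we bound the spread. There are at most $h^2$ nodes that are not leaves, and at most $2h$ seeds. An unseeded leaf is influenced with probability at most $1/2$. If its star contains no seed, this probability is at most $hq/2$. For large $h$, it follows that

$$\sigma(S)\le h^2+2h+\frac R2\big(|X|+h^2q\big)\le\frac R2(|X|+1).$$

Hence $|X|\ge\alpha k-1$. Since $|X|+|Y|\le(1+\lambda)k$, we obtain, for large $h$,

$$|Q|\le|X|+2|Y|\le(2+2\lambda-\alpha)k+1<(1-\nu)h.$$

To solve the gap problem, run the algorithm within its time bound and accept if $Q$ is a vertex cover of size less than $(1-\nu)h$. In the first case we accept with probability at least $2/3$. In the second case we never accept. □

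## 6. Conclusions

On undirected networks under the IC model, any number of individual priorities can be approximately served while keeping a spread ratio of $1-1/e-\epsilon$. The thresholds are met up to a cube and a factor depending on $\epsilon$, and the exponent cannot be improved unless $\mathsf{NP}\subseteq\mathsf{BPP}$. The reason is that weakly served users cannot share many seeds without becoming connected to one another. This allows all the priority constraints to be replaced by a single matroid constraint.

Several questions remain open. For unequal thresholds, we need either $\epsilon k$ additional seeds or some slack in the budget, and we have not shown that this is necessary. Constraints on larger priority sets are met only approximately and in expectation over the seed set. Finally, our results are theoretical: we have not optimized the constants, the dependence on $\epsilon$, or the running time.
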